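\documentclass[reqno,12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,enumerate}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\LL}{\mathbb{L}}
\newcommand{\M}{\mathfrak{M}}
\newcommand{\mm}{\mathfrak{m}}
\newcommand{\dist}{\mathrm{dist}}

\title[Error bounds for stochastic variational inequalities]{H\"older error bounds for two-stage stochastic polynomial variational inequalities}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{Stochastic variational inequality, Regularized gap function, Error bound, {\L}ojasiewicz inequality, Parametric integral, Transseries}
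\subjclass{90C33, 90C15, 90C31, 32B20, 03C64}

\begin{document}

\begin{abstract}
We prove a {\L}ojasiewicz inequality for integral functionals with subanalytic integrands. It implies that the regularized gap function of a two-stage stochastic polynomial variational inequality gives a H\"older error bound on uniformly bounded decisions, whenever the random vector has a compactly supported subanalytic density. No monotonicity, constraint qualification or uniqueness of the recourse is assumed. For polynomial densities, the exponent depends only on the dimensions and on the number and degree of the polynomials. We deduce power rates for sample average approximation and H\"older growth for nonconvex two-stage stochastic programs. Examples show that the {\L}ojasiewicz gradient inequality is false in this setting, and that the error bound is false for three stages, even for monotone affine problems.
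\end{abstract}

\maketitle

\section{Introduction}

Let $\xi$ be a random vector with law $\mu$ and values in $\Xi\subset\R^m$. The {\em two-stage stochastic variational inequality} asks for a point $x\in X$ and a bounded measurable map $y\colon\Xi\to\R^p$, with $y(\xi)\in Y(\xi)$ almost surely, such that
\begin{equation}\label{SVI}\tag{SVI}
\begin{aligned}
\langle \E F(x,y(\xi),\xi),\,x'-x\rangle&\ge0 &&\text{for all } x'\in X,\\
\langle G(x,y(\xi),\xi),\,y'-y(\xi)\rangle&\ge0 &&\text{for all } y'\in Y(\xi),\ \text{almost surely.}
\end{aligned}
\end{equation}
Here $X\subset\R^n$ and $Y(\xi)\subset\R^p$ are nonempty closed sets. The problem describes equilibria in which $x$ is chosen before $\xi$ is observed and the recourse $y$ is chosen afterwards; see Chen, Pong and Wets \cite{CPW} and Rockafellar and Wets \cite{RW17}. For $p=0$ it is the usual single-stage stochastic variational inequality.

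Let $\Omega$ be the set of all $w=(x,y)\in X\times L^\infty(\mu;\R^p)$ with $y(\xi)\in Y(\xi)$ almost surely. We regard it as a subset of the Hilbert space $\R^n\times L^2(\mu;\R^p)$ and put $\mathcal F(w):=(\E F(x,y(\xi),\xi),\,G(x,y(\cdot),\cdot))$. The {\em regularized gap function} \cite{FP,Fukushima} with parameter $\rho>0$ is
$$\psi(w):=\sup_{w'\in\Omega}\Big\{\langle\mathcal F(w),w-w'\rangle-\frac\rho2\|w-w'\|^2\Big\},\qquad w\in\Omega .$$
It is nonnegative, and for convex constraint sets its zeros are the solutions of \eqref{SVI}. To use $\psi$ in a stopping rule or a convergence proof, one needs to know how fast the distance to the solutions decreases with $\psi$.

For deterministic problems with polynomial data, the answer is a power law, by the classical {\L}ojasiewicz inequality. Dinh and Ph\d{a}m \cite{DP} gave an explicit exponent in terms of the dimension and the number and degree of the polynomials, under the Mangasarian--Fromovitz condition. They obtained it from a {\L}ojasiewicz gradient inequality for $\psi$. Related bounds for polynomial systems are in \cite{BM,LMNP}. These results cover \eqref{SVI} when $\xi$ takes finitely many values, but the exponents they give tend to zero as the number of scenarios grows.

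For continuous distributions, the quantitative theory of stochastic variational inequalities and programs is usually stated in terms of an unspecified growth function, or under a hypothesis such as strong monotonicity or metric regularity; see \cite{CSS,LRX,Romisch}. Sampling rates for optimal values and approximate minimizers are available without smoothness \cite{NWG}, but a growth condition is needed to turn them into rates for solutions.

The difficulty is that integration destroys semialgebraicity. By Comte, Lion and Rolin \cite{CLR} and Cluckers and Miller \cite{CM}, parametric integrals of subanalytic functions are polynomials in subanalytic functions and their logarithms. They are therefore definable in an o-minimal structure. Bolte, Le and Pauwels \cite{BLP} used this fact in stochastic optimization and extended it to set-valued integrals. That structure, however, contains the exponential function, so its {\L}ojasiewicz-type inequalities \cite{DM,Kurdyka} allow moduli as weak as an iterated logarithm. Exponentially flat sets do occur. For $\xi$ uniform on $(0,1)$ and $x_1>0$,
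$$\E\Big[x_1^2-\frac{x_1^2x_2}{x_1+\xi}\Big]=x_1^2\big(1-x_2\log(1+1/x_1)\big),$$
and this function vanishes on the curve $x_1=1/(e^{1/x_2}-1)$. A second difficulty is that $y$ ranges over a function space, and it cannot be eliminated when the second stage has several solutions.

We show that the power law nevertheless survives. If the data are polynomial and $\mu$ has a compactly supported subanalytic density, then
$$c\,\dist(w,\psi^{-1}(0))\le[\psi(w)]^\alpha$$
on each uniformly bounded subset of $\Omega$, with an exponent $\alpha>0$ independent of the coefficients (Theorem~\ref{thm:gap}). This is a consequence of a general {\L}ojasiewicz inequality for the functionals $(x,y)\mapsto\E g(x,y(\xi),\xi)$ (Theorem~\ref{thm:main}). To our knowledge, that inequality is new even for $p=0$, where it concerns ordinary parametric integrals.

The route of \cite{DP} is not available here, because the gradient inequality is false for $\psi$ (Example~\ref{ex:grad}). The restriction to two stages is also necessary (Example~\ref{ex:three}). Our proof is not effective: unlike \cite{DP}, it gives no formula for $\alpha$.

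The proof combines two tools. The first is truncation of transseries, which van den Dries, Macintyre and Marker \cite{DMM97} used to prove undefinability results. We observe that deleting from an approximate solution all terms smaller than every power of a given infinitesimal produces an exact solution. The second is facial reduction, introduced by Borwein and Wolkowicz \cite{BW} and used for error bounds by Sturm \cite{Sturm}. We apply it to the range of the integral functional, whose faces are described by lexicographic maximization as in Olech \cite{Olech}.

Section~\ref{sec:pre} states the results we use from measure theory and tame geometry. Section~\ref{sec:loj} proves the {\L}ojasiewicz inequality for integral functionals. Section~\ref{sec:gap} contains the error bounds, their consequences and the counterexamples.

\section{Preliminaries}\label{sec:pre}

Euclidean and Hilbert norms are written $\|\cdot\|$. In any Euclidean space, $\B_R$ is the closed ball of radius $R$ about the origin, and $\B:=\B_1$. We put $[t]_+:=\max\{t,0\}$ and, as in \cite{DP}, we let the distance to the empty set be $1$. For $R>0$ let
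$$K_R:=\{(x,y)\ :\ x\in\B_R\subset\R^n,\ \ y\colon\Xi\to\B_R\subset\R^p\text{ measurable}\}.$$
We write $\dist_1$ for the distance given by $\|(x,y)\|_1:=\|x\|+\E\|y(\xi)\|$. Note that
\begin{equation}\label{eq:L1L2}
\|w-w'\|^2\le 2R\,\|w-w'\|_1\qquad\text{for all } w,w'\in K_R.
\end{equation}

\subsection{Integrals of set-valued maps}
Measures are completed, and a {\em selection} always means a measurable selection. A map with Borel graph and nonempty closed values has a selection that is pointwise nearest to any given measurable function \cite[Chapter~14]{RW98}.

\begin{theorem}[Lyapunov, Aumann; see \cite{Aumann}]\label{thm:aumann}
Let $\mu$ be a nonatomic probability measure on $\Xi\subset\R^m$.
\begin{enumerate}[{\rm(i)}]
\item If $f\colon\Xi\to\R^q$ is integrable and $\lambda\in[0,1]$, there is a measurable set $B$ with $\mu(B)=\lambda$ and $\int_Bf\,d\mu=\lambda\E f$.
\item Let $A\colon\Xi\rightrightarrows\R^q$ have Borel graph and nonempty compact values in a fixed ball. Then $\{\E u: u\text{ is a selection of }A\}$ is compact and convex, with support function $v\mapsto\E\max_{u\in A(\xi)}\langle v,u\rangle$.
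\end{enumerate}
\end{theorem}

\subsection{Subanalytic geometry}
A general reference is \cite{DM}. A {\em restricted analytic function} is a function that is analytic near $[-1,1]^k$, restricted to this cube and extended by zero.

\begin{definition}
\begin{enumerate}[(i)]
\item A set or map is {\em subanalytic} if it can be described by a first-order formula over $\R$ that uses polynomials and restricted analytic functions. (Such sets are often called globally subanalytic.)
\item It is {\em definable} if the formula may also use the exponential function. The corresponding structure is denoted by $\R_{\rm an,exp}$.
\item A function on a subanalytic set is {\em constructible} if it is a finite sum of finite products of subanalytic functions and logarithms of positive subanalytic functions.
\end{enumerate}
\end{definition}

Semialgebraic functions are subanalytic, and constructible functions are definable. Uniform, piecewise polynomial and truncated Gaussian densities on compact semialgebraic sets are subanalytic.

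\begin{theorem}[see \cite{DMM94}]\label{thm:omin}
\begin{enumerate}[{\rm(i)}]
\item Every definable subset of $\R$ is a finite union of points and intervals.
\item For every subanalytic function $f$ there are finitely many expressions, built from the variables, real constants, field operations, roots and restricted analytic functions, such that at each point $f$ equals one of them.
\end{enumerate}
\end{theorem}

\begin{theorem}[{\cite{CLR} and \cite[Theorem~1.3, Proposition~1.5]{CM}}]\label{thm:CM}
Let $D$ be a subanalytic set.
\begin{enumerate}[{\rm(i)}]
\item If $f\colon D\times\R^m\to\R$ is subanalytic and every $f(z,\cdot)$ is integrable, then $z\mapsto\int f(z,\xi)\,d\xi$ is constructible.
\item If $f\colon D\times\R\to\R$ is constructible and $\lim_{s\to+\infty}f(z,s)=0$ for all $z$, then there exist $\beta>0$ and a subanalytic function $\theta\colon D\to(0,\infty)$ such that $|f(z,s)|\le s^{-\beta}$ whenever $s>\theta(z)$.
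\end{enumerate}
\end{theorem}

\subsection{Transseries}
Let $\T$ be the ordered field of logarithmic-exponential series, or transseries, constructed in \cite{DMM97,DMM01}. Its elements are certain formal sums $f=\sum_{\mm\in\M}f_\mm\mm$ with real coefficients. Here $\M\subset\T$ is a divisible ordered multiplicative group of {\em monomials}, and every nonempty subset of the {\em support} $\{\mm:f_\mm\ne0\}$ has a largest element. The field operations are those of formal series, and the sign of $f$ is that of its leading coefficient. Thus each $f>0$ has the form $c\,\mm(1+\varepsilon)$, where $c>0$ is real, $\mm$ is the leading monomial and $\varepsilon$ is infinitesimal. We need only the following properties.

\begin{theorem}[see \cite{DMM97,DMM01}]\label{thm:T}
\begin{enumerate}[{\rm(i)}]
\item $\T$ is an elementary extension of $\R_{\rm an,exp}$. That is, a first-order sentence with real parameters holds in $\T$ if and only if it holds in $\R$.
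\item Restricted analytic functions are evaluated in $\T$ by their Taylor series at real points. Moreover,
$$\log\big(c\,\mm(1+\varepsilon)\big)=\log\mm+\log c+\sum_{i\ge1}(-1)^{i+1}\varepsilon^i/i,$$
and all monomials in the support of $\log\mm$ are larger than $1$.
\item If $f\in\T$ and $\mathfrak n\in\M$, then $\sum_{\mm>\mathfrak n}f_\mm\mm\in\T$.
\item The support of each $f\in\T$ lies between $\delta$ and $\delta^{-1}$ for some monomial $\delta<1$.
\end{enumerate}
\end{theorem}

Property (iv) holds because, by construction, each transseries has finite exponential height. By (i), every definable set or function extends to $\T$ through its defining formula. We keep the same symbol for the extension.

\section{The {\L}ojasiewicz inequality for integral functionals}\label{sec:loj}

In this section, $\mu$ is a probability measure with a subanalytic Lebesgue density, carried by a subanalytic set $\Xi\subset\R^m$. Let $\mathcal P$ be a subanalytic set of parameters, and let
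$$g\colon\mathcal P\times\R^n\times\R^p\times\Xi\to\R^q,\qquad(a,x,y,\xi)\mapsto g_a(x,y,\xi),$$
be a subanalytic map. We assume that $g_a(\cdot,\cdot,\xi)$ is continuous for all $a$ and $\xi$, and that $g_a$ is bounded on $\B_R\times\B_R\times\Xi$ for all $a$ and $R$. Put
$$I_a(x,y):=\E g_a(x,y(\xi),\xi),\qquad S_{a,R}:=\{w\in K_R\ :\ I_a(w)=0\}.$$

\begin{theorem}\label{thm:main}
There exists $N\ge1$ with the following property. For every $a\in\mathcal P$ and every $R>0$ there is a constant $c>0$ such that
\begin{equation}\label{eq:main}
c\,\dist_1(w,S_{a,R})\le\|I_a(w)\|^{1/N}\qquad\text{for all }w\in K_R.
\end{equation}
In particular, $S_{a,R}$ is nonempty if $\inf_{K_R}\|I_a\|=0$.
\end{theorem}

The proof has four steps:
\begin{enumerate}[(1)]
\item Show that an approximate solution is close to a selection of every lexicographic face that is compatible with the equation $I_a=0$.
\item Reduce \eqref{eq:main} to a first-order statement about finitely many constructible functions.
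\item Construct a subfield of $\T$ that is closed under constructible functions and has no elements smaller than all powers of a given monomial, except zero.
\item Carry out facial reduction in this subfield and transfer the result to $\R$.
\end{enumerate}

We first normalize. Add $R$ to the parameter $a$, replace $(x,y)$ by $(Rx,Ry)$, and divide $g_a$ by $1+\sup_{\B\times\B\times\Xi}\|g_a\|$, which is a subanalytic function of $a$. We may thus assume that $R=1$ and that $\|g_a\|\le1$ on $\B\times\B\times\Xi$.

\begin{lemma}\label{lem:decay}
Let $D$ be subanalytic, and let $\omega\colon D\times[0,\infty)\times\Xi\to[0,3]$ be a subanalytic function with $\lim_{t\downarrow0}\omega(z,t,\xi)=\omega(z,0,\xi)=0$ for all $z$ and $\xi$. Then there exist $\beta\in(0,1]$ and a subanalytic function $\kappa\colon D\to[1,\infty)$ such that
$$\E\,\omega(z,t,\xi)\le\kappa(z)\,t^\beta\qquad\text{for all }z\in D,\ t\ge0.$$
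\end{lemma}

\begin{proof}
Let $f(z,s):=\E\,\omega(z,1/s,\xi)$ for $s>0$, and $f(z,s):=0$ otherwise. This function is constructible by Theorem~\ref{thm:CM}(i), and it tends to $0$ as $s\to+\infty$ by dominated convergence. Take $\beta$ and $\theta$ from Theorem~\ref{thm:CM}(ii). We may assume $\theta\ge1$ and $\beta\le1$. The expectation is at most $t^\beta$ for $t<1/\theta(z)$, and at most $3\le3\theta(z)t^\beta$ otherwise. So $\kappa:=3\theta$ works.
\end{proof}

For $0\le k\le q$, let $D_k$ be the subanalytic set of all tuples $z=(a,\bar x,v_1,\dots,v_k)$ in which $a\in\mathcal P$, $\bar x\in\B$, and $v_1,\dots,v_k\in\R^q$ are orthonormal. For $z\in D_k$ define
\begin{align*}
A_0(z,\xi)&:=\{(y,u)\in\R^p\times\R^q\ :\ y\in\B,\ u=g_a(\bar x,y,\xi)\},\\
A_j(z,\xi)&:=\operatorname{argmax}\{\langle v_j,u\rangle\ :\ (y,u)\in A_{j-1}(z,\xi)\},&&1\le j\le k,\\
h_j(z,v)&:=\E\max\{\langle v,u\rangle\ :\ (y,u)\in A_j(z,\xi)\},&&0\le j\le k.
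\end{align*}
Both $A_j$ and $h_j$ depend on $z$ only through $(a,\bar x,v_1,\dots,v_j)$. The sets $A_j(z,\xi)$ are nonempty and compact, have diameter at most $3$, and form a subanalytic family. Hence $h_j$ is constructible. It is also $1$-Lipschitz in $v$. By Theorem~\ref{thm:aumann}(ii), $h_j(z,\cdot)$ is the support function of the compact convex set
$$C_j(z):=\{\E u\ :\ (y,u)\text{ is a selection of }A_j(z,\cdot)\}\subset\B.$$

\begin{definition}
\begin{enumerate}[(i)]
\item A tuple $z\in D_k$ is {\em balanced} if $h_{j-1}(z,v_j)=0$ for $j=1,\dots,k$. Every $z\in D_0$ is balanced.
\item Let $\epsilon\ge0$. A point $x\in\B$ is {\em $\epsilon$-feasible for $a$} if $h_0((a,x),v)\ge-\epsilon$ for all unit vectors $v$.
\end{enumerate}
\end{definition}

By separation, $x$ is $\epsilon$-feasible for $a$ if and only if $\|I_a(x,y)\|\le\epsilon$ for some $y$ with $(x,y)\in K_1$.

In the next lemma it is essential that $\kappa$ is subanalytic, although the set of balanced tuples need not be.

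\begin{lemma}\label{lem:face}
There exist $\beta\in(0,1]$ and subanalytic functions $\kappa\colon D_k\to[1,\infty)$, $0\le k\le q$, with the following property. For every balanced $z=(a,\bar x,v_1,\dots,v_k)$ and every $(x,y)\in K_1$, there is a selection $(y_k,u_k)$ of $A_k(z,\cdot)$ such that
\begin{equation}\label{eq:face}
\|x-\bar x\|+\E\|y-y_k\|+\|\E u_k\|\le\kappa(z)\big(\|x-\bar x\|+\|I_a(x,y)\|\big)^\beta.
\end{equation}
Consequently, if $z$ is balanced and $x$ is $\epsilon$-feasible for $a$, then
\begin{equation}\label{eq:lower}
h_k(z,v)\ge-\kappa(z)\big(\|x-\bar x\|+\epsilon\big)^\beta\qquad\text{for all unit vectors }v.
\end{equation}
\end{lemma}

\begin{proof}
For $z\in D_0$ put
$$\omega_0(z,t,\xi):=\max\{\|g_a(x',y',\xi)-g_a(\bar x,y',\xi)\|\ :\ x'\in\B,\ y'\in\B,\ \|x'-\bar x\|\le t\}.$$
For $j\ge1$ and $z\in D_j$, define the {\em deficit} of a point $(y',u')\in A_{j-1}(z,\xi)$ to be
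$$\max\{\langle v_j,u''\rangle:(y'',u'')\in A_{j-1}(z,\xi)\}-\langle v_j,u'\rangle.$$
Let $\omega_j(z,t,\xi)$ be the largest distance to $A_j(z,\xi)$ from a point of $A_{j-1}(z,\xi)$ whose deficit is at most $t$. By compactness, each $\omega_j$ satisfies the assumptions of Lemma~\ref{lem:decay} on $D_j$. Let $\beta_j$ and $\kappa_j$ be given by that lemma.

Now fix a balanced $z\in D_k$ and $(x,y)\in K_1$. Put $y_0:=y$ and $u_0(\xi):=g_a(\bar x,y(\xi),\xi)$. For $j=1,\dots,k$, let $(y_j,u_j)$ be a selection of $A_j(z,\cdot)$ that is pointwise nearest to $(y_{j-1},u_{j-1})$. Write
$$e_j:=\|x-\bar x\|+\E\|y-y_j\|+\|\E u_j\|\le5,\qquad\eta:=\|x-\bar x\|+\|I_a(x,y)\|\le3.$$
The definition of $\omega_0$ gives
\begin{equation}\label{eq:e0}
e_0\le\eta+\kappa_0\eta^{\beta_0}\le4\kappa_0\eta^{\beta_0}.
\end{equation}
Since $z$ is balanced, the expected deficit of $(y_{j-1},u_{j-1})$ is
$$h_{j-1}(z,v_j)-\langle v_j,\E u_{j-1}\rangle=-\langle v_j,\E u_{j-1}\rangle\le e_{j-1}.$$
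By Markov's inequality, the deficit exceeds $\sqrt{e_{j-1}}$ with probability at most $\sqrt{e_{j-1}}$. Therefore
$$\E\|(y_j,u_j)-(y_{j-1},u_{j-1})\|\le\kappa_je_{j-1}^{\beta_j/2}+3\sqrt{e_{j-1}},$$
and so
\begin{equation}\label{eq:ej}
e_j\le e_{j-1}+2\kappa_je_{j-1}^{\beta_j/2}+6\sqrt{e_{j-1}}\le21\kappa_je_{j-1}^{\beta_j/2}.
\end{equation}
Combining \eqref{eq:e0} and \eqref{eq:ej} and using $\eta\le3$, we obtain \eqref{eq:face} with
$$\beta:=\beta_0\prod_{j=1}^q\frac{\beta_j}2,\qquad\kappa:=12\cdot21^k\kappa_0\cdots\kappa_k.$$
For \eqref{eq:lower}, choose $y$ with $\|I_a(x,y)\|\le\epsilon$ and note that $h_k(z,v)\ge\langle v,\E u_k\rangle$.
\end{proof}

For $a\in\mathcal P$, $t>0$ and $\epsilon\ge0$, let $\Pi(a,t,\epsilon)$ be the following statement.

\smallskip
{\em For every $x$ that is $\epsilon$-feasible for $a$, there exist $k\in\{0,\dots,q\}$, a balanced tuple $z=(a,\bar x,v_1,\dots,v_k)$ and $\tau\in(0,1]$ such that}
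\begin{gather}
h_k(z,v)\ge\tau\quad\text{for all unit vectors $v$ orthogonal to }v_1,\dots,v_k,\label{eq:P1}\\
\kappa(z)\big(\|x-\bar x\|+\epsilon\big)^\beta\le\tau t.\label{eq:P2}
\end{gather}

This statement does not quantify over functions $y$. It is a first-order formula of $\R_{\rm an,exp}$. Even so, it controls distances in the function space.

\begin{lemma}\label{lem:repair}
Suppose that $\Pi(a,t,\epsilon)$ holds. For every $w\in K_1$ with $\|I_a(w)\|\le\epsilon$ there is $\bar w\in S_{a,1}$ with $\|w-\bar w\|_1\le3t$.
\end{lemma}

\begin{proof}
Write $w=(x,y)$. Then $x$ is $\epsilon$-feasible for $a$. Take $k,z,\tau$ from $\Pi(a,t,\epsilon)$, take $(y_k,u_k)$ from Lemma~\ref{lem:face}, and put $b:=\E u_k$. By \eqref{eq:face} and \eqref{eq:P2},
$$\|x-\bar x\|+\E\|y-y_k\|+\|b\|\le\tau t\le t.$$
If $b=0$, we take $\bar w:=(\bar x,y_k)$. Assume that $b\ne0$.

Let $V$ be the orthogonal complement of $v_1,\dots,v_k$. A selection $(y',u')$ of $A_k(z,\cdot)$ is also a selection of $A_j(z,\cdot)$ for $1\le j\le k$, so $\langle v_j,\E u'\rangle=h_{j-1}(z,v_j)=0$. Thus $b\in C_k(z)\subset V$. By \eqref{eq:P1}, the compact convex set $C_k(z)$ contains $V\cap\B_\tau$. Hence $A_k(z,\cdot)$ has a selection $(\hat y,\hat u)$ with $\E\hat u=-\tau b/\|b\|$.

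Put $\lambda:=\|b\|/(\|b\|+\tau)\le t$. Theorem~\ref{thm:aumann}(i) gives a set $B$ with $\mu(B)=\lambda$ and $\int_B(\hat u-u_k)\,d\mu=\lambda\E(\hat u-u_k)$. Let $\bar y:=\hat y$ on $B$ and $\bar y:=y_k$ elsewhere. Then
$$I_a(\bar x,\bar y)=b-\lambda\Big(\frac{\tau b}{\|b\|}+b\Big)=0,\qquad\E\|\bar y-y_k\|\le2\lambda\le2t.$$
So $\bar w:=(\bar x,\bar y)$ has the required properties.
\end{proof}

We now pass to $\T$. Fix a monomial $\delta<1$, and define
\begin{align*}
\M_\delta&:=\{\mm\in\M\ :\ \delta^j\le\mm\le\delta^{-j}\text{ for some }j\in\mathbb N\},\\
\LL_\delta&:=\{f\in\T\ :\ \text{the support of $f$ is contained in }\M_\delta\}.
\end{align*}
Call $f\in\T$ {\em negligible} if $|f|<\delta^j$ for all $j\in\mathbb N$. Negligibility is preserved by sums, by positive real powers, and by multiplication with an element bounded by a power of $\delta^{-1}$.

\begin{lemma}\label{lem:trunc}
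The following statements hold.
\begin{enumerate}[{\rm(i)}]
\item Each nonzero $f\in\LL_\delta$ satisfies $\delta^j\le|f|\le\delta^{-j}$ for some $j\in\mathbb N$. In particular, a negligible element of $\LL_\delta$ is zero.
\item For each $f\in\T$ with $|f|\le1$ there is $f^\circ\in\LL_\delta$ such that $f-f^\circ$ is negligible.
\item The value of a subanalytic or constructible function at a point of its domain with coordinates in $\LL_\delta$ belongs to $\LL_\delta$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) The leading monomial of $f$ lies in $\M_\delta$, and $\delta$ is infinitesimal.

(ii) All monomials in the support of $f$ are at most $1$. If they all lie in $\M_\delta$, put $f^\circ:=f$. Otherwise let $\mathfrak n$ be the largest of them outside $\M_\delta$. It is negligible. The truncation $f^\circ:=\sum_{\mm>\mathfrak n}f_\mm\mm$ lies in $\LL_\delta$ by Theorem~\ref{thm:T}(iii), and $f-f^\circ$ has leading monomial $\mathfrak n$.

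(iii) The set $\M_\delta$ is a divisible subgroup of $\M$, so $\LL_\delta$ is a ring containing $\R$. A real power series evaluated at infinitesimal elements of $\LL_\delta$ has its support in $\M_\delta$. By the decomposition $c\,\mm(1+\varepsilon)$ and Theorem~\ref{thm:T}(ii), it follows that $\LL_\delta$ is closed under inverses, roots and restricted analytic functions. The statement of Theorem~\ref{thm:omin}(ii) transfers to $\T$, so $\LL_\delta$ is closed under all subanalytic functions.

It remains to treat the logarithm. By Theorem~\ref{thm:T}(ii), it suffices to show that $\log\mm\in\LL_\delta$ for $\mm\in\M_\delta$. For some $j\in\mathbb N$ we have
$$|\log\mm|\le j\log(\delta^{-1})<\delta^{-1}.$$
Hence every monomial in the support of $\log\mm$ is at most $\delta^{-1}$. Every such monomial is also larger than $1$, so it lies in $\M_\delta$.
\end{proof}

We apply the operation $f\mapsto f^\circ$ to vectors coordinatewise.

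\begin{lemma}\label{lem:PiT}
Let $a$ be a point of the extension of $\mathcal P$ to $\T$ with coordinates in $\LL_\delta$, and let $\epsilon\ge0$ be negligible. Then $\Pi(a,\delta,\epsilon)$ holds in $\T$.
\end{lemma}

\begin{proof}
Let $x\in\T^n$ be $\epsilon$-feasible for $a$, and put $\bar x:=x^\circ$. The element $[\|\bar x\|^2-1]_+$ is negligible and lies in $\LL_\delta$, so it is zero. Thus $(a,\bar x)\in D_0$.

Choose a balanced tuple $z=(a,\bar x,v_1,\dots,v_k)$ with all coordinates in $\LL_\delta$ and with $k$ as large as possible. By Lemma~\ref{lem:trunc}(iii) and (i), $\kappa(z)$ is bounded by a power of $\delta^{-1}$. Therefore
$$\eta:=\kappa(z)\big(\|x-\bar x\|+\epsilon\big)^\beta$$
is negligible. If $k=q$, then \eqref{eq:P1} is vacuous, and \eqref{eq:P2} holds with $\tau=1$ and $t=\delta$.

Suppose that $k<q$. Let $\tau$ be the minimum of $h_k(z,\cdot)$ over the unit vectors orthogonal to $v_1,\dots,v_k$, and let $v$ be a minimizer. The existence of a minimizer, the Lipschitz property of $h_k$ and inequality \eqref{eq:lower} are first-order statements true in $\R$. They therefore hold in $\T$. In particular, $-\eta\le\tau\le1$.

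We claim that $\tau$ is not negligible. Otherwise, since $v-v^\circ$ is negligible, so are
$$\|v^\circ\|^2-1,\qquad\langle v^\circ,v_j\rangle\quad(1\le j\le k),\qquad h_k(z,v^\circ).$$
As $h_k$ is constructible, all these elements lie in $\LL_\delta$, and hence they vanish. Then $(z,v^\circ)$ is a balanced tuple in $D_{k+1}$, contrary to the choice of $k$.

Since $\tau\ge-\eta$, the claim gives $\tau\ge\delta^j$ for some $j\in\mathbb N$. Thus $\tau\in(0,1]$, condition \eqref{eq:P1} holds, and $\eta\le\tau\delta$, which is \eqref{eq:P2}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We claim that there is a real number $N\ge1$ such that, for every $a\in\mathcal P$, the statement $\Pi(a,t,t^N)$ holds for all sufficiently small $t>0$.

Suppose not. For fixed $a$ and $N$, the set of $t$ for which $\Pi(a,t,t^N)$ fails is definable. By Theorem~\ref{thm:omin}(i), the sentence
$$\forall N\ge1\ \ \exists a\in\mathcal P\ \ \exists t_0>0\ \ \forall t\in(0,t_0):\quad\neg\,\Pi\big(a,t,\exp(N\log t)\big)$$
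is then true in $\R$, and hence in $\T$. Apply it with an element $N\in\T$ larger than every real number, and let $a$ and $t_0$ be the resulting elements. By Theorem~\ref{thm:T}(iv), we can choose a monomial $\delta<\min\{1,t_0\}$ so small that the coordinates of $a$ lie in $\LL_\delta$. The element $\epsilon:=\exp(N\log\delta)$ is negligible. By Lemma~\ref{lem:PiT}, $\Pi(a,\delta,\epsilon)$ holds. This contradicts the sentence at $t=\delta$ and proves the claim.

Fix this $N$ and any $a\in\mathcal P$. Let $t_0>0$ be such that $\Pi(a,t,t^N)$ holds for $0<t<t_0$. Let $w\in K_1$ and $t:=\|I_a(w)\|^{1/N}$. If $t=0$, there is nothing to prove. If $0<t<t_0$, Lemma~\ref{lem:repair} gives $\dist_1(w,S_{a,1})\le3t$. If $t\ge t_0$, then $\dist_1(w,S_{a,1})\le4\le4t/t_0$. This proves \eqref{eq:main}.
\end{proof}

In a subanalytic family, the best {\L}ojasiewicz exponents are rational and take finitely many values. Both properties are lost after integration, so the uniformity in Theorem~\ref{thm:main} does not come from finiteness. From now on we write $\ell(s):=\log(1+1/s)$, so that
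$$\int_0^1\frac{d\xi}{s+\xi}=\ell(s)\qquad\text{for }s>0.$$

\begin{example}
Let $\xi$ be uniform on $(0,1)$, let $p=0$ and $a\in[1,3]$, and put
$$g_a(x,\xi):=\Big(x_1^2x_2^2\Big[\frac1{|x_2|+\xi}-\frac a{|x_1|+\xi}\Big],\ x_1^3x_2^3\Big).$$
The zero set of $I_a$ is the union of the two axes. The distance to it from $x\in\B$ is $s:=\min\{|x_1|,|x_2|\}$. Suppose that $s>0$. If $|\ell(|x_2|)-a\ell(|x_1|)|\ge1$, the first component gives $\|I_a(x)\|\ge s^4\ge s^{3+3/a}$. Otherwise $|x_2|/|x_1|^a$ lies between two positive constants, and the second component gives $\|I_a(x)\|\ge cs^{3+3/a}$. This order is attained on the curve $\ell(x_2)=a\ell(x_1)$. So the best exponent is $a/(3a+3)$, which takes every value in $[1/6,1/4]$.
\end{example}

\section{Error bounds for the regularized gap function}\label{sec:gap}

We return to \eqref{SVI}. Except in the examples, we assume the following.
\begin{itemize}
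\item $\Xi\subset\R^m$ is compact and subanalytic, and $\mu$ has a subanalytic density $\pi$.
\item $F$ and $G$ are polynomial maps in $(x,y,\xi)$ of degree at most $d$.
\item $X$ and $Y(\xi)$, $\xi\in\Xi$, are nonempty. They are defined by at most $r$ nonstrict polynomial inequalities of degree at most $d$, in $x$ and in $(y,\xi)$ respectively.
\item The set $\mathscr Z:=\{w\in\Omega:\psi(w)=0\}$ is nonempty.
\end{itemize}
The sets $X$ and $Y(\xi)$ may be nonconvex or unbounded.

\begin{theorem}\label{thm:gap}
There exists $\alpha>0$, depending only on $n,p,r,d$ and $\mu$, such that for every $R>0$ there is a constant $c>0$ with
$$c\,\dist(w,\mathscr Z)\le[\psi(w)]^\alpha\qquad\text{for all }w\in\Omega\cap K_R.$$
If $\Xi$ is defined by at most $r$ polynomial inequalities of degree at most $d$, and $\pi$ is a polynomial of degree at most $d$ on $\Xi$, then $\alpha$ depends only on $n,p,m,r,d$.
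\end{theorem}

\begin{proof}
Writing $G$ for $G(x,y,\xi)$, define
\begin{align*}
\psi_1(x,u)&:=\tfrac1{2\rho}\|u\|^2-\tfrac\rho2\,\dist(x-u/\rho,X)^2,\\
\psi_2(x,y,\xi)&:=\tfrac1{2\rho}\|G\|^2-\tfrac\rho2\,\dist(y-G/\rho,Y(\xi))^2 .
\end{align*}
These are nonnegative when $x\in X$ and $y\in Y(\xi)$. For $w=(x,y)\in\Omega$, a point of $Y(\xi)$ nearest to $y(\xi)-G/\rho$ lies within $2\|G\|/\rho$ of $y(\xi)$. A selection of such points is therefore bounded. Completing the square in the definition of $\psi$, we get
\begin{equation}\label{eq:split}
\psi(w)=\psi_1\big(x,\E F(x,y(\xi),\xi)\big)+\E\,\psi_2(x,y(\xi),\xi).
\end{equation}

Let $a$ consist of $\rho$ and the coefficients of the polynomials that define $F$, $G$, $X$ and $Y$. Let $\mathcal P$ be the subanalytic set of those $a$ for which $\rho>0$ and all the constraint sets are nonempty. Treat $(x,u)\in\R^{2n}$ as the first-stage variable, and put
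\begin{align*}
e_a((x,u),y,\xi)&:=\dist(x,X)+\dist(y,Y(\xi))+|\psi_1(x,u)|+|\psi_2(x,y,\xi)|,\\
g_a((x,u),y,\xi)&:=\big(F(x,y,\xi)-u,\ \min\{1,e_a((x,u),y,\xi)\}\big).
\end{align*}
This family satisfies the assumptions of Section~\ref{sec:loj}. Let $N$ be given by Theorem~\ref{thm:main}. It depends only on $n,p,r,d$ and $\mu$. (We may take $\Xi$ to be the support of $\mu$.)

Choose $R'\ge R+\max\{\|F(x,y,\xi)\|:x\in\B_R,\ y\in\B_R,\ \xi\in\Xi\}$. If $I_a((x,u),y)=0$, then $(x,y)\in\mathscr Z$ by \eqref{eq:split}. Let $X^*$ be the set of first components of the points of $\mathscr Z$. By Theorem~\ref{thm:main} and \eqref{eq:L1L2}, there is $C>0$ such that
\begin{equation}\label{eq:aux}
\dist(x,X^*)+\dist((x,y),\mathscr Z)^2\le C\,\|I_a((x,u),y)\|^{1/N}
\end{equation}
for all $((x,u),y)\in K_{R'}$. This remains true when $S_{a,R'}$ is empty, because the left side is bounded and $\|I_a\|$ is then bounded away from zero.

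Given $w=(x,y)\in\Omega\cap K_R$, take $u:=\E F(x,y(\xi),\xi)$. Then $\|I_a((x,u),y)\|\le\psi(w)$ by \eqref{eq:split}. So \eqref{eq:aux} gives the error bound with $\alpha:=1/(2N)$.

For the last assertion, make an affine change of $\xi$ so that $\Xi\subset[0,1]^m$. Add to $a$ the coefficients of $\pi$ and of the inequalities defining $\Xi$, without requiring $\pi$ to have integral $1$. Apply Theorem~\ref{thm:main} to Lebesgue measure on the cube and to the integrand $\pi g_a$, extended by zero outside $\Xi$. This family depends only on $n,p,m,r,d$. The functional $I_a$ is unchanged, and the $L^1(\mu)$ norm is at most $\max_\Xi\pi$ times the $L^1$ norm on the cube. Hence \eqref{eq:aux} follows as before.
\end{proof}

Let $\mathrm{SOL}$ be the solution set of \eqref{SVI}. For convex constraint sets, $\psi_1$ and $\psi_2$ vanish at a feasible point exactly when the corresponding inequality in \eqref{SVI} holds \cite[Theorem~10.2.3]{FP}. Thus $\mathscr Z=\mathrm{SOL}$ by \eqref{eq:split}, and we obtain the following result.

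\begin{theorem}\label{thm:convex}
Let $X$ and all $Y(\xi)$ be convex, and let $\alpha$ be as in Theorem~\ref{thm:gap}. For every $R>0$ there is a constant $c>0$ such that
$$c\,\dist(w,\mathrm{SOL})\le[\psi(w)]^\alpha\qquad\text{for all }w\in\Omega\cap K_R.$$
\end{theorem}

We give three applications. For the first, let $\xi^1,\dots,\xi^k$ be independent samples from $\mu$. The {\em sample average approximation} is \eqref{SVI} with $\mu$ replaced by the empirical measure of these samples. Let $\widehat X_k$ be the set of first components of its solutions $(x,y^1,\dots,y^k)$ with $\|x\|\le R$ and $\|y^i\|\le R$ for all $i$.

\begin{corollary}
Under the assumptions of Theorem~\ref{thm:convex}, for every $R>0$ there is $C>0$ such that, for all $k\ge1$ and $s\ge1$, with probability at least $1-e^{-s}$,
$$\dist(x,X^*)\le C\,(s/k)^{\alpha}\qquad\text{for all }x\in\widehat X_k.$$
\end{corollary}

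\begin{proof}
We keep the notation of the last proof. For $(x,u)\in\B_{R'}$ and $\|v\|=1$, let
$$\sigma_{x,u,v}(\xi):=\max_{y\in\B_{R'}}\langle v,g_a((x,u),y,\xi)\rangle,$$
and put
$$\Delta_k:=\sup_{x,u,v}\Big|\frac1k\sum_{i=1}^k\sigma_{x,u,v}(\xi^i)-\E\sigma_{x,u,v}\Big|.$$
The functions $\sigma_{x,u,v}$ are uniformly bounded and continuous in $(x,u,v)$. They form a subanalytic family, so their subgraphs form a Vapnik--Chervonenkis class \cite{Laskowski}. Hence $\E\Delta_k=O(k^{-1/2})$ by \cite[Theorems~2.6.7 and 2.14.1]{VW}. The bounded differences inequality \cite{McDiarmid} then gives $\Delta_k\le C'\sqrt{s/k}$ with probability at least $1-e^{-s}$.

Let $x\in\widehat X_k$, with recourse $y^1,\dots,y^k$, and put $u:=\frac1k\sum_iF(x,y^i,\xi^i)$. Then $\sum_ig_a((x,u),y^i,\xi^i)=0$. Hence $\E\sigma_{x,u,v}\ge-\Delta_k$ for all unit vectors $v$. By Theorem~\ref{thm:aumann}(ii), there is a measurable $y\colon\Xi\to\B_{R'}$ with $\|I_a((x,u),y)\|\le\Delta_k$. Now apply \eqref{eq:aux}.
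\end{proof}

For monotone problems in a Hilbert space, the general theory of the proximal point method gives weak convergence \cite{Rockafellar}. Here it converges in norm, at a power rate.

\begin{corollary}
Let $X$ and all $Y(\xi)$ be convex and contained in $\B_R$, and let $\mathcal F$ be monotone on $\Omega$. Fix $\lambda>0$ and $w^0\in\Omega$, and define $w^{k+1}\in\Omega$ by
$$\langle\lambda\mathcal F(w^{k+1})+w^{k+1}-w^k,\,w-w^{k+1}\rangle\ge0\qquad\text{for all }w\in\Omega.$$
Then $\|w^k-w^*\|=O(k^{-\alpha})$ for some $w^*\in\mathrm{SOL}$.
\end{corollary}

\begin{proof}
The set $\Omega$ is closed and convex, and $\mathcal F$ is Lipschitz on it. So the iterates are well defined \cite{Rockafellar}, and $\mathrm{SOL}$ is closed. For $\bar w\in\mathrm{SOL}$, monotonicity gives
$$\|w^{k+1}-\bar w\|^2+\|w^{k+1}-w^k\|^2\le\|w^k-\bar w\|^2.$$
Thus $d_k:=\dist(w^k,\mathrm{SOL})$ is nonincreasing, and $\|w^l-w^k\|\le2d_k$ for $l\ge k$. Moreover, $\|w^{j+1}-w^j\|^2\le d_0^2/k$ for some $j<k$. The definition of $w^{j+1}$ gives $\psi(w^{j+1})\le\|w^{j+1}-w^j\|^2/(2\rho\lambda^2)$. By Theorem~\ref{thm:convex}, $d_k\le d_{j+1}=O(k^{-\alpha})$, and the conclusion follows.
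\end{proof}

The third application concerns the two-stage stochastic program
\begin{equation}\label{eq:SP}
\begin{aligned}
&\text{minimize}&&\E f_0(x,y(\xi),\xi)\\
&\text{subject to}&&\E f_i(x,y(\xi),\xi)\le0\quad(1\le i\le l),\qquad(x,y(\xi))\in M(\xi)\ \text{ almost surely.}
\end{aligned}
\end{equation}
Here the $f_i$ are polynomials, and $M$ has a semialgebraic graph and closed values contained in a fixed ball. This format allows bounded integer variables. With a binary component of $y$, it also allows chance constraints.

\begin{corollary}
If \eqref{eq:SP} is feasible, its infimum $f^*$ is attained. Moreover, there is $\gamma>0$ such that for every $R>0$ there is $c>0$ with
$$c\,\dist(w,S^*)\le\Big([\E f_0-f^*]_++\sum_{i=1}^l[\E f_i]_++\E\,\dist\big((x,y(\xi)),M(\xi)\big)\Big)^\gamma$$
for all $w=(x,y)\in K_R$. Here $S^*$ is the set of minimizers, and the $f_i$ are evaluated at $(x,y(\xi),\xi)$.
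\end{corollary}

\begin{proof}
Introduce first-stage slack variables $u_0,\dots,u_l$. Apply Theorem~\ref{thm:main}, with a sufficiently large radius, to
$$g:=\big(f_0-f^*+u_0^2,\ f_1+u_1^2,\ \dots,\ f_l+u_l^2,\ \dist((x,y),M(\xi))\big).$$
For $w\in K_R$, the slacks can be chosen in a fixed bounded set so that $\|\E g\|$ is at most the sum in parentheses. This sum tends to zero along a minimizing sequence, so $\E g$ has a zero. Every zero gives a minimizer. The inequality follows from \eqref{eq:main} and \eqref{eq:L1L2}.
\end{proof}

We end with examples that mark the limits of these results. The first shows that the gradient inequality of \cite[Theorem~3.1]{DP} has no stochastic analogue, even though the error bound derived from it there does.

\begin{example}[The gradient inequality fails]\label{ex:grad}
Let $\xi$ be uniform on $[0,1]$, and let $X=\R^2$, $Y(\xi)=\R$ and $\rho=\frac12$. Write $x=(s,t)$ and take
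$$F:=(s^2-ty,\ 0),\qquad G:=(s+\xi)y-s^2.$$
Then $\psi=(s^2-t\,\E y)^2+\E G^2$ is a smooth function on $\R^2\times L^2$, and it vanishes at the origin. For $s>0$ we have $y=(s^2+G)/(s+\xi)$, and so
$$\psi=\Big(f-t\,\E\frac G{s+\xi}\Big)^2+\E G^2,\qquad f:=s^2(1-t\ell(s)).$$
Put $Q:=1+t^2/(s+s^2)$. The minimum of $\psi$ over $y$ is $\theta(s,t):=f^2/Q$. It is attained at the function $y_x$ for which $G=tf/(Q(s+\xi))$. Thus $\nabla\psi(x,y_x)=(\nabla\theta(x),0)$.

Fix $t\in(0,1)$ and put $s_0:=1/(e^{1/t}-1)<1$. The function $\theta(\cdot,t)$ is positive on $(0,s_0)$ and tends to zero at both ends. Let $s$ be a maximizer in this interval. The equation $\partial_s\theta=0$ reads
$$\frac{2t}{(1+s)(t\ell(s)-1)}=4+\frac{Q-1}Q\cdot\frac{1+2s}{1+s}\in[4,6].$$
It follows that $t/6\le t\ell(s)-1\le t/2$. Hence $\|y_x\|_\infty\le s+t^2/2$ and $0<\theta\le s_0^4$, while
$$\frac{\|\nabla\theta\|}\theta=|\partial_t\log\theta|\le\frac{2\ell(s)}{t\ell(s)-1}+\frac2t\le\frac{20}{t^2}.$$
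As $t\downarrow0$, the points $(x,y_x)$ tend uniformly to the origin. At these points, for every $\alpha>0$,
$$\frac{\|\nabla\psi\|}{\psi^{1-\alpha}}\le20\,t^{-2}s_0^{4\alpha}\longrightarrow0.$$
The same calculation with $Q=1$ applies to $f^2$, which is the gap function of the two-dimensional problem obtained by solving the second stage exactly. So the failure is not caused by the infinite dimension.
\end{example}

\begin{example}[Three stages]\label{ex:three}
Let $\xi=(\xi_1,\xi_2)$ be uniform on $(0,1)^2$. Suppose that $\xi_1$ is observed before the second stage and $\xi_2$ before the third. Let $\Omega$ be the set of all measurable
$$w=(x,\ y(\xi_1),\ z_1(\xi_1,\xi_2),\ z_2(\xi_1,\xi_2))$$
with values in $[0,1]^4$, and put
$$\Phi(w):=\big(\xi_1z_2,\ \ \xi_1-z_1,\ \ y-(\xi_1+\xi_2)z_2,\ \ (\xi_1+\xi_2)z_1-\xi_1x\big).$$
The three-stage variational inequality \cite{RW17} asks for $w\in\Omega$ with $\E\langle\Phi(w),w'-w\rangle\ge0$ for all $w'\in\Omega$. Its regularized gap function $\psi$ is defined as before, with the $L^2$ norm. The map $\Phi$ is affine with skew-symmetric linear part, so it is monotone. Also, $\langle\Phi(w),w\rangle=\xi_1y$. The origin is a solution.

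Let $w$ be any solution. Testing with $w'=(0,y',0,z_2')$ gives
$$\E\big[y'(\xi_1-z_1)+z_2'((\xi_1+\xi_2)z_1-\xi_1x)\big]\ge\E[\xi_1y]\ge0.$$
Since $y'$ and $z_2'$ are arbitrary, we get $\int_0^1z_1\,d\xi_2\le\xi_1$ and $z_1\ge\xi_1x/(\xi_1+\xi_2)$ almost surely. Hence $x\,\ell(\xi_1)\le1$ for almost all $\xi_1$, which forces $x=0$.

For $0<x\le1$, the point $w_x:=(x,0,\xi_1x/(\xi_1+\xi_2),0)\in\Omega$ is therefore at distance at least $x$ from the solution set. On the other hand, only the second component of $\Phi(w_x)$ is nonzero, and so
$$\psi(w_x)\le\int_0^1\xi_1\,[x\,\ell(\xi_1)-1]_+\,d\xi_1\le\frac1{e^{1/x}-1}.$$
For the last step, note that the integrand is at most $1$ and vanishes for $\xi_1\ge1/(e^{1/x}-1)$. Thus no H\"older error bound holds.
\end{example}

\begin{example}[The remaining assumptions]
The assumption on $\mu$ cannot be dropped. Let $\xi$ be standard normal, $X=Y(\xi)=[0,1]$, $F:=y$ and $G:=y+1-x\xi$. The second stage gives $y_x=\min\{1,[x\xi-1]_+\}$. Since $\E y_x>0$ for $x>0$, the origin is the only solution. But $\psi(x,y_x)\le\E y_x\le e^{-1/(2x^2)}$.

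Nor can $K_R$ be replaced by a ball of the Hilbert space. Let $\xi$ be uniform on $[0,1]$, $X=Y(\xi)=\R$, $F:=x-y^2$ and $G:=\xi y$. Again the origin is the only solution. The points $w_\epsilon:=(1,\epsilon^{-1/2}\mathbf 1_{[0,\epsilon]})$ have norm $\sqrt2$, while $\psi(w_\epsilon)=\epsilon^2/(6\rho)\to0$.
\end{example}

\begin{remark}
For polynomial densities, Theorem~\ref{thm:gap} shows that an exponent $\alpha(n,p,m,r,d)>0$ exists, but we have not computed one. An explicit formula, as in \cite{DP}, would have to replace both Theorem~\ref{thm:CM} and the transfer argument by effective estimates. We leave this problem open.
\end{remark}

\begin{thebibliography}{99}

\bibitem{Aumann} R.~J. Aumann. Integrals of set-valued functions. {\em J. Math. Anal. Appl.}, 12:1--12, 1965.

\bibitem{BM} S.~Basu and A.~Mohammad-Nezhad. Improved effective {\L}ojasiewicz inequality and applications. arXiv:2211.10034, 2022.

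\bibitem{BLP} J.~Bolte, T.~Le, and E.~Pauwels. Subgradient sampling for nonsmooth nonconvex minimization. {\em SIAM J. Optim.}, 33:2542--2569, 2023.

\bibitem{BW} J.~M. Borwein and H.~Wolkowicz. Regularizing the abstract convex program. {\em J. Math. Anal. Appl.}, 83:495--530, 1981.

\bibitem{CPW} X.~Chen, T.~K. Pong, and R.~J.-B. Wets. Two-stage stochastic variational inequalities: an ERM-solution procedure. {\em Math. Program.}, 165:71--111, 2017.

\bibitem{CSS} X.~Chen, A.~Shapiro, and H.~Sun. Convergence analysis of sample average approximation of two-stage stochastic generalized equations. {\em SIAM J. Optim.}, 29:135--161, 2019.

\bibitem{CM} R.~Cluckers and D.~J. Miller. Stability under integration of sums of products of real globally subanalytic functions and their logarithms. {\em Duke Math. J.}, 156:311--348, 2011.

\bibitem{CLR} G.~Comte, J.-M. Lion, and J.-P. Rolin. Nature log-analytique du volume des sous-analytiques. {\em Illinois J. Math.}, 44:884--888, 2000.

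\bibitem{DP} B.~V. Dinh and T.-S. Ph\d{a}m. Error bounds of regularized gap functions for polynomial variational inequalities. arXiv:2003.10327, 2020.

\bibitem{DMM94} L.~van den Dries, A.~Macintyre, and D.~Marker. The elementary theory of restricted analytic fields with exponentiation. {\em Ann. of Math.}, 140:183--205, 1994.

\bibitem{DMM97} L.~van den Dries, A.~Macintyre, and D.~Marker. Logarithmic-exponential power series. {\em J. London Math. Soc.}, 56:417--434, 1997.

\bibitem{DMM01} L.~van den Dries, A.~Macintyre, and D.~Marker. Logarithmic-exponential series. {\em Ann. Pure Appl. Logic}, 111:61--113, 2001.

\bibitem{DM} L.~van den Dries and C.~Miller. Geometric categories and o-minimal structures. {\em Duke Math. J.}, 84:497--540, 1996.

\bibitem{FP} F.~Facchinei and J.-S. Pang. {\em Finite-Dimensional Variational Inequalities and Complementarity Problems}. Springer, New York, 2003.

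\bibitem{Fukushima} M.~Fukushima. Equivalent differentiable optimization problems and descent methods for asymmetric variational inequality problems. {\em Math. Program.}, 53:99--110, 1992.

\bibitem{Kurdyka} K.~Kurdyka. On gradients of functions definable in o-minimal structures. {\em Ann. Inst. Fourier}, 48:769--783, 1998.

\bibitem{Laskowski} M.~C. Laskowski. Vapnik--Chervonenkis classes of definable sets. {\em J. London Math. Soc.}, 45:377--384, 1992.

\bibitem{LMNP} G.~Li, B.~S. Mordukhovich, T.~T.~A. Nghia, and T.-S. Ph\d{a}m. Error bounds for parametric polynomial systems with applications to higher-order stability analysis and convergence rates. {\em Math. Program.}, 168:313--346, 2018.

\bibitem{LRX} Y.~Liu, W.~R\"omisch, and H.~Xu. Quantitative stability analysis of stochastic generalized equations. {\em SIAM J. Optim.}, 24:467--497, 2014.

\bibitem{McDiarmid} C.~McDiarmid. On the method of bounded differences. In {\em Surveys in Combinatorics}, pages 148--188. Cambridge University Press, 1989.

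\bibitem{NWG} H.~D. Nguyen, J.~Westerhout, and X.~Guo. On rates of convergence for sample average approximations without smoothness. arXiv:2604.25153, 2026.

\bibitem{Olech} C.~Olech. Extremal solutions of a control system. {\em J. Differential Equations}, 2:74--101, 1966.

\bibitem{Rockafellar} R.~T. Rockafellar. Monotone operators and the proximal point algorithm. {\em SIAM J. Control Optim.}, 14:877--898, 1976.

\bibitem{RW98} R.~T. Rockafellar and R.~J.-B. Wets. {\em Variational Analysis}. Springer, Berlin, 1998.

\bibitem{RW17} R.~T. Rockafellar and R.~J.-B. Wets. Stochastic variational inequalities: single-stage to multistage. {\em Math. Program.}, 165:331--360, 2017.

\bibitem{Romisch} W.~R\"omisch. Stability of stochastic programming problems. In {\em Stochastic Programming}, Handbooks Oper. Res. Management Sci., volume 10, pages 483--554. Elsevier, 2003.

\bibitem{Sturm} J.~F. Sturm. Error bounds for linear matrix inequalities. {\em SIAM J. Optim.}, 10:1228--1248, 2000.

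\bibitem{VW} A.~W. van der Vaart and J.~A. Wellner. {\em Weak Convergence and Empirical Processes}. Springer, New York, 1996.

\end{thebibliography}

\end{document}
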